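# Distance Exploration Has Polylogarithmic Regret in Batch Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Bayesian optimization evaluates $B$ points of a noisy black-box function in each of $T$ rounds. The UCB-DE algorithm of Nguyen, Gupta, Rana, Li and Venkatesh chooses one point by an upper confidence bound and the others by a farthest-point rule. Their batch regret bound grows like $T^{1-1/d}$ in dimension $d\ge3$, and the bounds known for other batch methods grow at least like $\sqrt T$. We prove that, under the squared exponential prior, the expected batch regret of the same algorithm is polylogarithmic in $T$ for every $B\ge2$. We also find its exact order in probability. On a cube with $d\ge 2$ it is $B^{-1}\log T\,(\log T/\log\log T)^{2d+2-j}$ when the maximizer lies on a face of dimension $j\ge1$. For Matérn priors we find the exact order when $\nu>2+d/2$, and show that this is the threshold for beating $\sqrt T$. The main tool is a regret inequality for arbitrary Gaussian priors that is linear in the posterior variance of increments.

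## 1 Introduction

Bayesian optimization (BO) maximizes a costly, noisy function by placing a Gaussian process (GP) prior on it and letting the posterior guide the evaluations [18]. When several experiments can run at once, the optimizer proposes a batch in each round. A common measure of progress is then the *batch regret* $R_T^B$ of Contal et al. [6], which adds up the optimality gaps of the best point of each batch.

Nguyen et al. [14] (see also [15]) proposed a very cheap way to fill a batch. Their UCB-DE algorithm takes one upper confidence bound (UCB) point and completes the batch by distance exploration (DE): each further point is as far as possible from those already chosen. Their Theorem 4 states that $R_T^B=O(\sqrt{T\beta_T\gamma_{TB}/B})$ with high probability, where $\beta_T$ is logarithmic and $\gamma_n=O(\sum_{i\le n}i^{-2/d})$. For $d\ge3$ this is $O(\sqrt{\beta_T}\,T^{1-1/d}B^{-1/d})$.

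**Related work.** For the squared exponential (SE) kernel, the bounds stated for UCB-PE [6] and for determinantal point process (DPP) sampling [9] are $\tilde O(\sqrt{T/B})$. Recent analyses of parallel and batched methods [13, 19, 21] also give bounds that grow at least like $\sqrt T$ under noise. In the sequential Bayesian problem, localization around the maximizer gives regret $\tilde O(\sqrt T)$ [8, 17, 22], most recently $O(\sqrt T\log\log T)$ in expectation [24], and $\Omega(\sqrt T)$ is unavoidable [17, 24]. Kim et al. [10] bound the pointwise posterior variance of space-filling exploration through its fill distance.

Faster rates are known in neighbouring problems. With finitely many arms, observations that are not charged to the regret reduce it [2, 7], and the Bayesian simple regret can be of order $1/n$ [12]. In regression, a non-adaptive design locates a nondegenerate maximum of a $\nu$-smooth function at rate $n^{-(\nu-1)/(2\nu+d)}$ (see [4]). Our Matérn rate per round is the square of this rate.

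**Contribution.** We keep the algorithm and replace its analysis.

- Theorem 4 bounds the expected batch regret for all $T$ and all $B\ge2$, on the cube and uniformly over all regular grids. For SE and every other analytic stationary kernel with a spectral density, the bound is polylogarithmic in $T$. To our knowledge, no earlier guarantee for noisy batch BO on such domains is $o(\sqrt T)$.
- Theorem 5 gives upper and lower bounds for UCB-DE that match up to constants, including the logarithmic factors and the dependence on $B$.
- Theorem 6 shows that the Matérn threshold $2+d/2$ cannot be lowered, and that no algorithm has batch regret $o(\log T)$.

## 2 Fast Rates for Distance Exploration

We first show that DE spreads its points evenly, and deduce that it shrinks the variance of every increment $f(x)-f(y)$ by a common factor. The convergence results follow. All proofs are in the supplement.

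### 2.1 Geometry of distance exploration

Let $K=[-1,1]^d$. The domain $\mathcal X$ is either $K$ or a regular grid $\{-1,-1+s,\dots,1\}^d$. The objective is $f\sim\mathcal{GP}(0,k)$ with
$$k(x,y)=\int e^{\mathrm i\omega\cdot(x-y)}\lambda(\omega)\,d\omega ,$$
where $\lambda$ is a symmetric probability density with a finite moment of some order greater than $2$. Then $f$ is $C^1$ and $\mathbb E\sup_K|\nabla f|<\infty$. Examples are the SE kernel $\exp(-|x-y|^2/2\ell^2)$ and the Matérn kernels, $\lambda(\omega)\propto(2\nu/\ell^2+|\omega|^2)^{-\nu-d/2}$ with $\nu>1$. Observations carry independent $N(0,\sigma^2)$ noise with $\sigma>0$.

Let $\mathcal F_t$ be the history *before* round $t$. Write $\mu_t$, $\sigma_t$, $k_t$ and $\operatorname{Var}_t$ for the corresponding posterior mean, standard deviation, covariance and variance. The weights $\beta_t\ge0$ are deterministic and nondecreasing.

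> **Algorithm 1 (UCB-DE [14]).** Start with no data and fix $B\ge2$. For $t=1,\dots,T$:
> 1. Choose $z_t=x_{t,1}$ to maximize $u_t=\mu_t+\sqrt{\beta_t}\,\sigma_t$ over $\mathcal X$.
> 2. For $b=2,\dots,B$, choose $x_{t,b}\in\mathcal X$ to maximize the distance to the nearest point selected so far.
> 3. Evaluate the $B$ points.

Once a grid is exhausted, all distances in step 2 vanish. This case is left unspecified in [14], and we then take a least-selected point. Other ties are broken by any measurable rule. With $\Delta(x)=\max_{\mathcal X}f-f(x)$, the batch regret is
$$R_T^B=\sum_{t=1}^T\min_{b\le B}\Delta(x_{t,b}).$$
Constants $c,C>0$ may depend on $d$, $k$ and $\sigma$, but not on $T$, $B$, $(\beta_t)$ or the mesh $s$.

The first lemma is the usual greedy packing argument [16], adapted to the interleaved UCB points.

**Lemma 1.** *Consider the $n=tB$ points selected in the first $t$ rounds.*

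*(a) If $\mathcal X=K$, or if $\mathcal X$ is a grid and $n\le4|\mathcal X|$, every point of $K$ is within $Cn^{-1/d}$ of a selected point. If $n>4|\mathcal X|$, every point of $\mathcal X$ has been selected at least $n/(4|\mathcal X|)$ times.*

*(b) If $\mathcal X=K$, the DE points are pairwise at least $cn^{-1/d}$ apart.*

### 2.2 Connection to the Predictive Variance of Increments

For integers $m\ge1$ and $h\in(0,1]$, define
$$e(m,h)^2=\int|\omega|^2\min\Big\{1,\frac{(2\sqrt d\,h|\omega|)^m}{m!}\Big\}^2\lambda(\omega)\,d\omega,\qquad \eta(n)=\inf_{m,h}\ m^4\Big[\frac{m^{2d}}{nh^{d+2}}+e(m,h)^2\Big].$$
We also write
$$L_n=\frac{\log(n+16)}{\log\log(n+16)},\qquad \alpha=\frac{2\nu-2}{2\nu+d}.$$

**Lemma 2.** *For every $t\ge1$ and all $x,y\in\mathcal X$,*
$$\operatorname{Var}_{t+1}\big(f(x)-f(y)\big)\le C\,\eta(tB)\operatorname{Var}\big(f(x)-f(y)\big).$$
*Moreover, for $n\ge2$:*

- *$\eta(n)\le CL_n^{2d+4}/n$ for the SE kernel;*
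- *$\eta(n)\le C(\log n)^{2d+4}/n$ if $k$ is analytic, that is, $\int e^{a|\omega|}\lambda(\omega)\,d\omega<\infty$ for some $a>0$;*
- *$\eta(n)\le Cn^{-\alpha}$ for Matérn kernels with $\nu>1$.*

### 2.3 Convergence Analysis

A confidence-interval argument turns a variance of order $\eta$ into regret of order $\sqrt\eta$. The next lemma gives order $\eta$. It needs no smoothness and no union bound, and it allows adaptively collected data.

**Lemma 3.** *Let $f$ be a centered GP with continuous paths on a compact metric space, and let $W=\mathbb E\max f$. Suppose that, given a $\sigma$-field $\mathcal F$, the process $f$ is Gaussian with mean $\bar\mu$ and standard deviation $\bar\sigma$. Suppose also that, for a constant $\eta$,*
$$\operatorname{Var}(f(x)-f(y)\mid\mathcal F)\le\eta\operatorname{Var}(f(x)-f(y))\quad\text{for all }x,y.$$
*If $\beta\ge 0$ and $z$ is an $\mathcal F$-measurable maximizer of $\bar\mu+\sqrt\beta\,\bar\sigma$, then*
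$$\mathbb E[\max f-f(z)]\le(4+8\beta)\,\eta\,W.$$

**Theorem 4.** *For all $T\ge1$ and $B\ge2$, UCB-DE satisfies*
$$\mathbb ER_T^B\le CB^{-1/d}+C(1+\beta_T)\sum_{t=1}^{T-1}\eta(tB).$$
*In particular, for the SE kernel,*
$$\mathbb ER_T^B\le CB^{-1/d}+C(1+\beta_T)\frac{L_{TB}^{2d+4}\log T}{B}.$$
*For analytic kernels the same holds with $\log(TB)$ in place of $L_{TB}$. For Matérn kernels with $\nu>1$, the second term is at most $C(1+\beta_T)T^{1-\alpha}B^{-\alpha}$.*

The term $B^{-1/d}$ is the cost of the first round. The theorem covers the schedule $\beta_t=2\log(|\mathcal X|\pi^2t^2/6\delta)$ of [14]. By Markov's inequality, the bounds divided by $\delta$ hold with probability at least $1-\delta$.

We next determine the exact order. On $K$ the maximizer $x^*$ is almost surely unique. Let $J$ be the number of its coordinates that lie in $(-1,1)$, so $J=d$ for an interior maximizer and $J=0$ for a vertex. For the kernels below, each value of $J$ has positive probability.

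**Theorem 5.** *Let $\mathcal X=K$ and $\beta_t=O(\log t)$. Let $k$ be SE, or Matérn with $\nu>2+d/2$. For SE with $d=1$, assume also that $\beta_t=o(L_t)$. Put*
$$a_T=\frac{L_T^{\,2d+2-J}\log T}{B}\quad\text{(SE)},\qquad a_T=T^{1-\alpha}B^{-\alpha}\quad\text{(Matérn)}.$$
*On $\{J=0\}$, $\sup_TR_T^B<\infty$ almost surely. For every $\delta>0$ there is $C_\delta$, independent of $B$ and $(\beta_t)$, such that for every fixed $B\ge2$,*
$$\limsup_{T\to\infty}\ \mathbb P\Big(J\ge1\ \text{ and }\ R_T^B/a_T\notin[C_\delta^{-1},C_\delta]\Big)\le\delta .$$

The order does not involve $\beta_t$. The reason is that the UCB points accumulate at $x^*$ and flatten the exploration bonus there. For SE with $d=1$ and $\beta_t\asymp\log t$, the proof gives the same lower bound and an upper bound larger by a factor $O(\log\log T)$ for fixed $B$.

The condition $\nu>2+d/2$ is equivalent to $\alpha>1/2$, so $a_T=o(\sqrt T)$ throughout Theorem 5. The last theorem gives two limits to further improvement.

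**Theorem 6.** *Let $\mathcal X=K$ and $\delta>0$. There is $c_\delta>0$, independent of $B$, such that the following hold for every fixed $B\ge2$.*

*(a) For a Matérn kernel with $2<\nu<2+d/2$ and any $(\beta_t)$, UCB-DE has $\limsup_T\mathbb P(J\ge1,\ R_T^B<c_\delta\sqrt T)\le\delta$.*

*(b) For SE, or Matérn with $\nu>2$, every batch algorithm has $\limsup_T\mathbb P(J\ge1,\ R_T^B<c_\delta B^{-3}\log T)\le\delta$.*

### 2.4 Computational Cost

The algorithm is unchanged, so it keeps the cost advantage described in [14]: the $B-1$ exploration points need only distances. Theorems 4 and 5 also allow $\beta_t=0$. The stated rates can therefore be reached without computing any predictive variance.

### 2.5 Connection to UCB-PE and Determinantal Point Processes

The analyses of UCB-PE, DPP sampling and UCB-DE in [6, 9, 14] bound the regret of a round by a pointwise posterior standard deviation. After $n$ noisy observations this is at least $(1+n/\sigma^2)^{-1/2}$, whatever the design. Such an argument cannot give less than order $\sqrt{T/B}$, however well the information gain is estimated. Lemma 3 avoids this barrier because it uses only errors in differences of values, and these are small between nearby points. We compare guarantees here, and do not claim that UCB-PE or DPP sampling actually incurs regret $\sqrt{T/B}$.

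## 3 Comparison of Guarantees

Table 1 lists the bounds for the SE kernel in fixed dimension. Since every sequential method has expected regret $\Omega(\sqrt T)$, a single DE point per round changes the growth from polynomial to polylogarithmic.

**Table 1: Batch regret under the SE prior.**

| Method | Order of the bound | Type |
|---|---|---|
| UCB-DE [14], $d\ge3$ | $\sqrt{\beta_T}\,T^{1-1/d}B^{-1/d}$ | upper, high probability |
| UCB-PE [6], DPP [9] | $\sqrt{T/B}\ \mathrm{polylog}(TB)$ | upper, high probability |
| Posterior-width UCB [24], $B=1$ | $\sqrt T\log\log T$ | upper, expectation |
| UCB-DE, Theorem 4 | $B^{-1/d}+(1+\beta_T)B^{-1}L_{TB}^{2d+4}\log T$ | upper, expectation |
| UCB-DE, Theorem 5, $J\ge1$ | $B^{-1}L_T^{2d+2-J}\log T$ | upper and lower, in probability |
| Any method, Theorem 6, $J\ge1$ | $B^{-3}\log T$ | lower, in probability |

**Scope.** The results concern batch regret. The sum of the gaps of all $B$ points grows linearly, because DE keeps filling the domain. We do not claim that the logarithmic power in Theorem 4 is sharp in expectation. Theorem 5 is sharp for UCB-DE, but another algorithm may have a smaller logarithmic power or a better dependence on $B$.

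## References

[1] R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

[2] O. Avner, S. Mannor, and O. Shamir. Decoupling exploration and exploitation in multi-armed bandits. In *ICML*, 2012.

[3] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[4] E. Belitser, S. Ghosal, and H. van Zanten. Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Annals of Statistics*, 40(6):2850–2876, 2012.

[5] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[6] E. Contal, D. Buffoni, A. Robicquet, and N. Vayatis. Parallel Gaussian process optimization with upper confidence bound and pure exploration. In *ECML PKDD*, 2013.

[7] R. Degenne, E. Garcelon, and V. Perchet. Bandits with side observations: Bounded vs. logarithmic regret. arXiv:1807.03558, 2018.

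[8] S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. In *NeurIPS*, 2025.

[9] T. Kathuria, A. Deshpande, and P. Kohli. Batched Gaussian process bandit optimization via determinantal point processes. In *NIPS*, 2016.

[10] H. Kim, J. Hong, and K. Lee. Exploration strategies for Gaussian process bandit optimization with inference regret guarantees. arXiv:2610.16187, 2026.

[11] J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18(1):191–219, 1990.

[12] J. Komiyama, K. Ariu, M. Kato, and C. Qin. Rate-optimal Bayesian simple regret in best arm identification. *Mathematics of Operations Research*, 2024.

[13] C. Ma, K. Chen, and J. Scarlett. Batched kernelized bandits: Refinements and extensions. arXiv:2603.12627, 2026.

[14] V. Nguyen, S. Gupta, S. Rana, C. Li, and S. Venkatesh. Distance exploration for scalable batch Bayesian optimization. Presented at NIPS, 2017.

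[15] V. Nguyen, S. Gupta, S. Rana, C. Li, and S. Venkatesh. Practical batch Bayesian optimization for less expensive functions. arXiv:1811.01466, 2018.

[16] L. Pronzato and A. Zhigljavsky. Quasi-uniform designs with optimal and near-optimal uniformity constant. *Journal of Approximation Theory*, 294:105931, 2023.

[17] J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. In *ICML*, 2018.

[18] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

[19] S. Sugiura, I. Takeuchi, and S. Takeno. Randomized kriging believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470, 2026.

[20] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

[21] S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.

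[22] S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.

[23] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[24] Y. Zheng. Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.

## Supplement

Let $H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$. Every $g\in H$ satisfies $|g|\le\|g\|_H$ and $|\nabla g|\le C\|g\|_H$. Define
$$\|g\|_t^2=\|g\|_H^2+\sigma^{-2}\sum_{t'<t,\ b\le B}g(x_{t',b})^2 .$$
Given $\mathcal F_t$, the process $f$ is Gaussian, and $k_t$ is the reproducing kernel of $(H,\|\cdot\|_t)$. Hence, if $\Phi$ is a value, a difference of values or a first partial derivative,
$$\operatorname{Var}_t(\Phi f)=\sup_{0\ne g\in H}(\Phi g)^2/\|g\|_t^2 .\tag{1}$$

### A Proof of Lemma 1

Let $\rho$ be the largest distance from a point of $\mathcal X$ to the set of $n$ selected points. Each DE point was at distance at least $\rho$ from all earlier points when it was chosen. There are at least $n/2$ DE points, so a volume comparison gives $\rho\le Cn^{-1/d}$.

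On a grid with $n\le4|\mathcal X|$, passing from $\mathcal X$ to $K$ adds at most $\sqrt d\,s\le Cn^{-1/d}$. When $\mathcal X=K$, the cube is covered by $n$ balls of radius $\rho$, so $\rho\ge cn^{-1/d}$, which gives (b).

On a grid, every DE step takes a least-selected point. If the smallest final count is $N$, no point was taken by more than $N+1$ DE steps. Thus $N+1\ge n/(2|\mathcal X|)$, and $N\ge n/(4|\mathcal X|)$ when $n>4|\mathcal X|$. ∎

### B Proof of Lemma 2

The argument is a sampling inequality of the kind used in scattered data approximation [23], with the dependence on the polynomial degree kept explicit. Let $S\subset K$ be a finite family such that every point of $K$ is within $Cn^{-1/d}$ of $S$. Put $Q_S(g)=\|g\|_H^2+\sigma^{-2}\sum_{x\in S}g(x)^2$. We claim that
$$\sup_K|\nabla g|^2\le C\eta(n)\,Q_S(g)\qquad(g\in H).\tag{2}$$

**Polynomial approximation.** Fix $m$, $h$, a point $z\in K$, and a cube $I\subset K$ of side $2h$ containing $z$. Write $g(x)=\int e^{\mathrm i\omega\cdot(x-z)}a(\omega)\lambda(\omega)\,d\omega$ with $\int|a|^2\lambda=\|g\|_H^2$. Replace the exponential by its Taylor polynomial of degree $m$ when $(2\sqrt d\,h|\omega|)^m\le m!$, and by $1$ otherwise. This gives a real polynomial $p$ of degree at most $m$ with $p(z)=g(z)$. Taylor's theorem and Cauchy–Schwarz give, on $I$,
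$$|\nabla(g-p)|\le e(m,h)\|g\|_H,\qquad|g-p|\le2\sqrt d\,h\,e(m,h)\|g\|_H .\tag{3}$$

**Sampling.** Markov's polynomial inequality gives $|\nabla p|\le\sqrt d\,m^2h^{-1}\sup_I|p|$ on $I$. Hence $|p|\ge\frac12\sup_I|p|$ on some subcube $I'$ of side $r=h/(2dm^2)$. If $r\ge C_1n^{-1/d}$ for a large constant $C_1$, then $I'$ contains at least $cnr^d$ points of $S$. Averaging over them and using (3),
$$\sup_I|p|^2\le\frac{C}{nr^d}\sum_{x\in S}g(x)^2+Ch^2e(m,h)^2\|g\|_H^2 .$$
Applying Markov's polynomial inequality and (3) again,
$$|\nabla g(z)|^2\le Cm^4\Big[\frac{m^{2d}}{nh^{d+2}}+e(m,h)^2\Big]Q_S(g).\tag{4}$$
If $r<C_1n^{-1/d}$, the bracket is at least $c$, and (4) follows from $|\nabla g|\le C\|g\|_H$. This proves (2).

**Increments.** Let $n=tB$. If $\mathcal X=K$ or $n\le4|\mathcal X|$, then Lemma 1, (1) and (2) give
$$\operatorname{Var}_{t+1}(f(x)-f(y))\le C\eta(n)|x-y|^2.\tag{5}$$
Now let $n>4|\mathcal X|$, and fix $m$ and $h$. If $r\ge s$, then $I'$ contains at least $(r/2s)^d$ grid points and hence at least $cnr^d$ evaluations. So (4) holds with $S$ the family of all evaluations. If $r<s$, distinct grid points satisfy
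$$\operatorname{Var}_{t+1}(f(x)-f(y))\le\frac{8\sigma^2|\mathcal X|}{n}\le\frac{C|x-y|^2}{ns^{d+2}}\le\frac{Cm^{2d+4}}{nh^{d+2}}|x-y|^2 .$$
Thus (5) holds in all cases.

Finally, $\operatorname{Var}(f(x)-f(y))\ge c|x-y|^2$ on $K$. Near the diagonal this holds because $\int\omega\omega^\top\lambda$ is positive definite. Elsewhere it holds by compactness, since $k(x,y)<1$ for $x\ne y$. This proves the first assertion.

**Rates.** For SE, $\int|\omega|^{2m+2}\lambda\le C^mm!$, so
$$e(m,1)^2\le C^m/m!=n^{-3+o(1)}\quad\text{for }m=\lceil3L_n\rceil.\tag{6}$$
For analytic kernels, use $u^m/m!\le2^{-m}e^{2u}$ and fix $h$ with $8\sqrt d\,h<a$. Then $e(m,h)^2\le C4^{-m}$, and we take $m=\lceil\log n\rceil$. For Matérn kernels take $m=\lceil\nu\rceil$. Splitting the integral at $|\omega|=1/h$ gives $e(m,h)^2\le Ch^{2\nu-2}$, and we take $h=n^{-1/(2\nu+d)}$. ∎

### C Proofs of Lemma 3 and Theorem 4

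**Lemma 3.** We perturb by an independent copy, a familiar device in the study of Gaussian maxima [5]. Let $\tilde f$ be a copy of $f$ independent of $(f,\mathcal F)$. For $a\ge0$ put
$$\phi(a)=\mathbb E[\max(\bar\mu+a\tilde f)\mid\mathcal F],\qquad\psi(a)=\mathbb E[\max(f+a\tilde f)\mid\mathcal F].$$
The function $\phi$ is convex, and $\phi\le\psi$ by Jensen's inequality. Since $f+a\tilde f$ has the law of $\sqrt{1+a^2}\,f$,
$$\mathbb E\psi(a)\le(1+a^2/2)W.\tag{7}$$

The Sudakov–Fernique inequality [1, Theorem 2.2.3] states that, of two bounded Gaussian processes with the same mean function, one whose increment variances are all at least as large has at least as large an expected supremum. Applied conditionally on $\mathcal F$, it gives $\psi(0)\le\phi(\sqrt\eta)$. By convexity,
$$\max\bar\mu=\phi(0)\ge2\phi(\sqrt\eta)-\phi(2\sqrt\eta)\ge2\psi(0)-\psi(2\sqrt\eta).$$
Taking expectations and using (7),
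$$\mathbb E\phi(0)\ge(1-2\eta)W.\tag{8}$$

Let $y$ maximize $\bar\mu$. Put $\Gamma=\bar\mu(y)-\bar\mu(z)$ and $D^2=k(y,y)+k(z,z)-2k(y,z)$, where $k$ is the prior covariance. By the choice of $z$ and the triangle inequality in conditional $L^2$,
$$0\le\Gamma\le\sqrt\beta\,(\bar\sigma(z)-\bar\sigma(y))\le\sqrt{\beta\eta}\,D .$$
Restrict the maximum in $\phi(a)$ to $\{y,z\}$. With $\xi$ standard normal,
$$\phi(a)-\phi(0)\ge\mathbb E_\xi(aD\xi-\Gamma)_+\ge aD/\sqrt{2\pi}-\Gamma/2 .$$
For $a=4\sqrt{\beta\eta}$ the right side is at least $\Gamma$. So (7) and (8) give $\mathbb E\Gamma\le(8\beta+2)\eta W$. Since $\mathbb Ef(z)=\mathbb E\bar\mu(z)$,
$$\mathbb E[\max f-f(z)]=W-\mathbb E\phi(0)+\mathbb E\Gamma\le(4+8\beta)\eta W.\qquad∎$$

**Theorem 4.** By Lemma 1(a), the first round costs at most $CB^{-1/d}\sup_K|\nabla f|$. For $t\ge1$, Lemmas 2 and 3 give $\mathbb E\Delta(z_{t+1})\le C(1+\beta_{t+1})\eta(tB)$, because $\mathbb E\max_{\mathcal X}f\le\mathbb E\max_Kf\le C$. Summing over $t$ and inserting the rates of Lemma 2 completes the proof. ∎

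### D Proof of Theorem 5

From now on $\mathcal X=K$. An open face $F$ fixes some coordinates at $\pm1$ and lets the others, called *free*, range over $(-1,1)$. We write $\nabla_F$ for the gradient in the free coordinates. Let $F_M$ be the part of $F$ where all free coordinates lie in $[-1+1/M,1-1/M]$.

#### D.1 The path near its maximizer

Quadratic growth at the maximizer is also used in [8, 17]. We include a proof because we need the normal derivatives as well.

**Lemma 7.** *Let $k$ be SE, or Matérn with $\nu>2$. Almost surely, $f$ has a unique maximizer $x^*$, $\partial_lf(x^*)\ne0$ for every fixed coordinate $l$ of its open face $F$, and $\Delta(x)\ge\theta|x-x^*|^2$ on $K$ for some random $\theta>0$. Every open face contains $x^*$ with positive probability.*

*Proof.* The paths are $C^2$. A continuous GP on a compact set whose increments have nonzero variance almost surely has a unique maximizer [11, Lemma 2.6]. A $C^1$ random field from an open subset of $\mathbb R^j$ to $\mathbb R^{j+1}$ whose values have uniformly bounded densities almost surely has no zero [3, Proposition 6.11]. Applying this to $(\nabla_Ff,\partial_lf)$ on each face gives the second claim.

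With $\tilde f$ an independent copy of $f$, let
$$Y_a=a^{-2}\big[\max(f+a\tilde f)-f(x^*)-a\tilde f(x^*)\big]\ge0.$$
By (7), $\mathbb EY_a\le W/2$. Fatou's lemma gives $\liminf_{N\to\infty}Y_{1/N}<\infty$ almost surely. Suppose the Hessian of $f$ along $F$ at $x^*$ has a unit null vector $v$, chosen measurably from $f$. Testing the points $x^*\pm Aav$ gives $\liminf_{a\to0}Y_a\ge A|\partial_v\tilde f(x^*)|$ for every $A>0$. Since $\partial_v\tilde f(x^*)\ne0$ almost surely, this case has probability zero.

So the Hessian along $F$ is negative definite, and $f$ decreases linearly in the inward normal directions. Taylor's theorem gives quadratic growth near $x^*$. Uniqueness and compactness extend it to $K$.

Finally, $H$ is dense in $C^2(K)$. It contains all polynomials times $e^{-|x|^2/2\ell^2}$ for SE, and all of $C_c^\infty$ for Matérn. The law of $f$ therefore has full support in $C^2(K)$. Let $y$ be twice the centre of a given face. Every function close enough to $-|x-y|^2$ in $C^2(K)$ has its maximizer on that face. ∎

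Fix an open face $F$ of dimension $j\ge1$ and $M\ge2$. Define the event
$$G=\big\{x^*\in F_{M/2},\ \ \Delta(x)\ge|x-x^*|^2/M\ \text{ and }\ \|\nabla^2f(x)\|\le M\ \text{ for all }x\in K\big\}.$$
As $M\to\infty$, $G$ increases to $\{x^*\in F\}$ up to a null set. There are finitely many faces, and $G$ does not depend on the algorithm. It therefore suffices, in Theorems 5 and 6, to make the probability of failure on $G$ arbitrarily small. From here on constants may depend on $M$, but still not on $B$.

On $G$, for a free coordinate $i$, we have $\partial_if(x^*)=0$ and so
$$\Delta(x)\ge(\partial_if(x))^2/M^3\qquad(x\in K).\tag{9}$$

#### D.2 Information from the evenly spread points

By Lemma 1(b), the DE points chosen before round $t\ge2$ are $\rho_t$-separated, where $\rho_t=c(tB)^{-1/d}$. Add earlier UCB points greedily, in time order, to obtain a maximal $\rho_t$-separated family $S_t$. Let $U_t$ be the remaining evaluations, all of which are UCB points.

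Every point of $K$ is within $C\rho_t$ of $S_t$. Write $Q_t=Q_{S_t}$, and set $\alpha=1$ for SE. By (2),
$$\sup_K|\nabla g|^2\le\eta_tQ_t(g)\qquad(g\in H)\tag{10}$$
for a deterministic sequence $\eta_t=t^{-\alpha+o(1)}$. Let $q=2d-j$, and define
$$v_t=\frac{L_t^{q+2}}{tB},\quad b_t=\frac{tB}{L_t^q}\quad\text{(SE)},\qquad v_t=(tB)^{-\alpha},\quad b_t=(tB)^{2\nu/(2\nu+d)}\quad\text{(Matérn)}.$$

**Lemma 8.** *There is a deterministic $t_0$, which may depend on $B$, such that for $t\ge t_0$, $z\in F_M$ and every free coordinate $i$:*

1. *$(\partial_ig(z))^2\le Cv_tQ_t(g)$ for all $g\in H$;*
2. *some $g_0\in H$ has $g_0(z)=1$ and $Q_t(g_0)\le Cb_t$;*
3. *some $g_1\in H$ has $g_1(z)=0$, $\partial_ig_1(z)=1$ and $Q_t(g_1)\le C/v_t$.*

*Proof for Matérn kernels.* Part 1 is (2). Let $h=(tB)^{-1/(2\nu+d)}$, and let $\chi$ be smooth, supported in the unit ball, with $\chi(0)=1$. Take
$$g_0(x)=\chi((x-z)/h),\qquad g_1(x)=(x_i-z_i)g_0(x).\tag{11}$$
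Since $H$ is the Sobolev space of order $\nu+d/2$, scaling gives $\|g_0\|_H^2\le Ch^{-2\nu}$ and $\|g_1\|_H^2\le Ch^{2-2\nu}$. The support contains at most $CtBh^d=Ch^{-2\nu}$ points of $S_t$, and there $|g_0|\le C$ and $|g_1|\le Ch$. Parts 2 and 3 follow.

*Proof for the SE kernel.* Let $p$ have degree at most $m\le4L_t$ in each variable, and let $\|p\|_2$ be its $L^2(K)$ norm. Let $P_r$ be the orthonormal Legendre polynomials, so that $\sup_{[-1,1]}P_r^2=P_r(\pm1)^2=r+\frac12$.

Expanding $p$ in products of the $P_r$ gives $\sup_K|p|\le Cm^d\|p\|_2$. Markov's polynomial inequality then gives $\sup_K|\nabla p|\le Cm^{d+2}\|p\|_2$. The Voronoi cells of $S_t$ in $K$ have volume of order $1/(tB)$ and diameter at most $C\rho_t$. Since $\rho_tm^{d+2}\to0$, replacing $p$ on each cell by its value at the site changes it by $o(\|p\|_2)$ in $L^2(K)$. So, for large $t$,
$$c\,tB\|p\|_2^2\le\sum_{x\in S_t}p(x)^2\le C\,tB\|p\|_2^2 .\tag{12}$$

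For part 1, take $m=\lceil3L_t\rceil$ and $h=1$ in (3). By (6), $|g-p|+|\nabla(g-p)|\le\|g\|_H/(tB)$ on $K$ for large $t$. Then (12) gives $tB\|p\|_2^2\le CQ_t(g)$. On compact subsets of $(-1,1)$ we have $|P_r|\le C$ [20, Theorem 7.3.3], and hence $|P_r'|\le Cr$ by Bernstein's inequality. Cauchy–Schwarz in the Legendre expansion gives
$$(\partial_ip(z))^2\le C\,m^3\,m^{j-1}\,m^{2(d-j)}\|p\|_2^2=Cm^{q+2}\|p\|_2^2 .$$
The three factors come from coordinate $i$, the other free coordinates and the fixed coordinates. Part 1 follows.

For parts 2 and 3, take $m=\lfloor L_t/(2d)\rfloor$, and let $N$ be the largest odd integer at most $m/2$. The function $\zeta(y)=\sin(N\arcsin y)/(Ny)$ is a polynomial of degree $N-1$. It satisfies $\zeta(0)=1$ and $|\zeta(y)|\le\min\{1,1/(N|y|)\}$ on $[-1,1]$. Put
$$p_0(x)=\prod_{l\text{ free}}\zeta\Big(\frac{x_l-z_l}2\Big)^2\ \prod_{l\text{ fixed}}\frac{2\sum_{r\le m}P_r(z_l)P_r(x_l)}{(m+1)^2},\qquad p_1(x)=(x_i-z_i)p_0(x).$$
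Both have degree at most $m$ in each variable, and $p_0(z)=1$. Integrating one coordinate at a time gives $\|p_0\|_2^2\le Cm^{-q}$ and $\|p_1\|_2^2\le Cm^{-q-2}$.

Let $g_0$ and $g_1$ be $p_0$ and $p_1$ multiplied by $e^{(|z|^2-|x|^2)/2\ell^2}$. For $p=\sum_\gamma c_\gamma x^\gamma$ of degree at most $m$ in each variable, the power series of the SE kernel gives
$$\|p\,e^{-|x|^2/2\ell^2}\|_H^2=\sum_\gamma\gamma!\,\ell^{2|\gamma|}c_\gamma^2\le C^m(m!)^d\|p\|_2^2=t^{1/2+o(1)}\|p\|_2^2 .$$
Here we used that the coefficients of $P_r$ are at most $C^{r+1}$. Together with (12), this gives $Q_t(g_0)\le CtB\|p_0\|_2^2$ and $Q_t(g_1)\le CtB\|p_1\|_2^2$, as required. ∎

#### D.3 Convergence of the UCB points

Given $\mathcal F_t$, each $\partial_l(f-\mu_t)$ is a centered GP. Its variance is at most $\eta_t$ by (1) and (10). Its increments have standard deviation at most $C|x-y|$, as under the prior. Dudley's entropy bound and the Borell–TIS inequality [1, Theorems 1.3.3 and 2.1.1] show that, for large $t$, its supremum norm exceeds $C\sqrt{\eta_t\log t}$ with probability at most $t^{-2}$.

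The function $\sigma_t$ is positive by (1), hence $C^1$. It is $\sqrt{\eta_t}$-Lipschitz, since $|\sigma_t(x)-\sigma_t(y)|^2\le\operatorname{Var}_t(f(x)-f(y))$. By Borel–Cantelli, almost surely for all large $t$,
$$\sup_K|\nabla(f-u_t)|\le\epsilon_t=t^{-\alpha/2+o(1)}.$$
Since $u_t(z_t)\ge u_t(x^*)$, we get $\theta|z_t-x^*|^2\le\Delta(z_t)\le\epsilon_t|z_t-x^*|$. Therefore
$$|z_t-x^*|\le\epsilon_t/\theta .\tag{13}$$

If $x_l^*=\pm1$, then $\partial_lu_t(z_t)\to\partial_lf(x^*)\ne0$. For large $t$, the $l$-th coordinate of $z_t$ thus cannot lie in $(-1,1)$, so it equals $x^*_l$. Hence $z_t$ eventually lies in the open face of $x^*$. When $J=0$ this means $z_t=x^*$, which proves the first claim of the theorem.

Define $\kappa_t=\sigma^{-2}\eta_t\sum_{x\in U_t}|x-z_t|^2$ and the $\mathcal F_t$-measurable event
$$A_t=\{z_t\in F_M,\ \ (1+\beta_t)\kappa_t\le1,\ \ |U_t|\ge t/2\}.$$
Almost surely on $G$, $A_t$ holds for all large $t$. The first condition was just shown. For the second, (13) gives $\kappa_t\le t^{1-2\alpha+o(1)}$, and $\alpha>1/2$. For the third, fix $r>0$. All but finitely many UCB points lie within $r$ of $x^*$, and $S_t$ has at most $C(1+tBr^d)$ points there. As $r$ is arbitrary, only $o(t)$ UCB points belong to $S_t$.

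#### D.4 The gradient at the UCB point

**Lemma 9.** *Let $t\ge t_0$ and let $i$ be free. On $A_t$, the law of $\partial_if(z_t)$ given $\mathcal F_t$ is normal, with variance in $[cv_t,Cv_t]$ and squared mean at most $Cv_t(1+\beta_tb_t/t)$.*

*Proof.* Write $|g|_U^2=\sigma^{-2}\sum_{x\in U_t}g(x)^2$ and $\tau^2=\sigma^{-2}|U_t|$, so that $\|g\|_t^2=Q_t(g)+|g|_U^2$. By (10) and the triangle inequality,
$$\big|\,|g|_U-\tau|g(z_t)|\,\big|\le\sqrt{\kappa_tQ_t(g)} .\tag{14}$$
Apply Lemma 8 at $z=z_t$. Part 1 and (1) bound the variance above. By (14), $\|g_1\|_t^2\le2Q_t(g_1)\le C/v_t$, so (1) bounds it below.

Since $\partial_iu_t(z_t)=0$, the mean is $-\sqrt{\beta_t}\,\partial_i\sigma_t(z_t)$. Let $w=k_t(\cdot,z_t)/\sigma_t^2(z_t)$. This function minimizes $\|\cdot\|_t$ among functions equal to $1$ at $z_t$, and
$$\partial_i\sigma_t(z_t)=\partial_iw(z_t)/\|w\|_t .$$
From (14) and $\kappa_t\le1$ we get $\tau\le|w|_U+\sqrt{Q_t(w)}\le\sqrt2\|w\|_t$. They also give
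$$|w|_U^2\ge\tau^2-2\tau\sqrt{\kappa_tQ_t(w)}\ge\tau^2-\tfrac12Q_t(w)-2\kappa_t\tau^2,\qquad|g_0|_U^2\le\tau^2+\kappa_t\tau^2+2Q_t(g_0).$$
In the inequality $\|w\|_t^2\le\|g_0\|_t^2$ the leading terms $\tau^2$ cancel, leaving $Q_t(w)\le6\kappa_t\tau^2+6Q_t(g_0)$. By part 1 of Lemma 8,
$$\beta_t(\partial_i\sigma_t(z_t))^2\le C\beta_tv_t\,Q_t(w)/\tau^2\le Cv_t\,(\beta_t\kappa_t+\beta_tb_t/t).$$
Since $\beta_t\kappa_t\le1$ on $A_t$, the lemma follows. ∎

Under the assumptions of Theorem 5, $\beta_tb_t/t\to0$. For Matérn kernels, $b_t/t$ decays polynomially. For SE, $\beta_tb_t/t=B\beta_t/L_t^q$ with $q\ge d$. Increase $t_0$ so that $\beta_tb_t/t\le1$ for $t\ge t_0$. (For SE with $d=1$ and $\beta_t\asymp\log t$, this ratio is $O(\log\log t)$, which gives the remark after the theorem.)

#### D.5 Summing over rounds

Let $V_T=\sum_{t=t_0}^Tv_t$. Then $V_T\to\infty$. For large $T$, it lies between two constant multiples of $a_T$ evaluated at $J=j$, with constants independent of $B$.

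**Upper bound.** On $G$, $f$ is concave on $F$ near $x^*$. So, for large $t$,
$$\Delta(z_t)\le|\nabla_Ff(z_t)|\,|z_t-x^*|\le|\nabla_Ff(z_t)|\sqrt{M\Delta(z_t)} .$$
Hence, on $G$,
$$R_T^B\le Z+M\sum_{t=t_0}^T\mathbf 1_{A_t}|\nabla_Ff(z_t)|^2,$$
where $Z$ is almost surely finite and does not depend on $T$. By Lemma 9, the sum has expectation at most $CV_T$. Markov's inequality and $Z/V_T\to0$ give the upper bound.

**Lower bound.** Fix a free coordinate $i$ and $\varepsilon\in(0,1)$. Give round $t\ge t_0$ the weight $v_t$.

Call round $t$ *lucky* if $A_t$ holds and $(\partial_if(z_t))^2\le\varepsilon^2v_t$. By the variance lower bound in Lemma 9, this has probability at most $C\varepsilon$. So, with probability at least $1-4C\varepsilon$, the lucky rounds up to $T$ have total weight at most $V_T/4$.

Call round $t$ *close* if one of its DE points is within $\sqrt{v_t}$ of $x^*$. For any $r>0$, Lemma 1(b) allows at most $C(1+tBr^d)$ DE points of the first $t$ rounds within $r$ of $x^*$. Since $v_t\to0$, only $o(t)$ of the first $t$ rounds are close. The weights vary by a bounded factor over each dyadic block and $V_T\to\infty$, so the close rounds have total weight $o(V_T)$.

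On $G$, by (9) and quadratic growth, every sufficiently late round that is neither lucky nor close has $\min_b\Delta(x_{t,b})\ge\varepsilon^2v_t/M^3$. Therefore
$$\limsup_T\mathbb P\big(G,\ R_T^B<\varepsilon^2V_T/(2M^3)\big)\le4C\varepsilon .$$
Taking $\varepsilon$ small completes the proof. ∎

### E Proof of Theorem 6

We keep $F$, $M$, $G$ and a free coordinate $i$ from D.1, and fix $\varepsilon\in(0,1)$.

**(a)** Here $\alpha<1/2$. Let $h=(TB)^{-1/(2\nu+d)}$. For $t\le T$, use in (1) the function $g_1$ of (11), with this $h$ and $z=z_t$. It satisfies $|g_1(x)|\le C\min\{h,|x-z_t|\}$, and its support contains at most $CTBh^d$ DE points. Thus
$$\frac1{\operatorname{Var}_t(\partial_if(z_t))}\le C(TB)^\alpha+C\sum_{t'<t}\min\{h,|z_{t'}-z_t|\}^2 .\tag{15}$$

Suppose that $G$ holds and $R_T^B\le\varepsilon\sqrt T$. Put $y_t=\min\{h,|z_t-x^*|\}$. At most $CTBh^d$ rounds contain a DE point within $h$ of $x^*$. In every other round, $y_t^2\le M\min_b\Delta(x_{t,b})$. So, for large $T$,
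$$\sum_{t\le T}y_t^2\le M\varepsilon\sqrt T+C(TB)^\alpha\le2M\varepsilon\sqrt T .$$

At least half of the rounds therefore have $y_t^2\le4M\varepsilon/\sqrt T$. This is less than $h^2$ for large $T$, because $2/(2\nu+d)<1/2$. In such a round $y_t=|z_t-x^*|$, so $(\partial_if(z_t))^2\le C\varepsilon/\sqrt T$. Since $\min\{h,|z_{t'}-z_t|\}\le y_{t'}+y_t$, the right side of (15) is at most $C\varepsilon\sqrt T$. Hence, in at least half of the rounds,
$$(\partial_if(z_t))^2\le C\varepsilon^2\operatorname{Var}_t(\partial_if(z_t)).$$
By conditional normality, this inequality has probability at most $C\varepsilon$ in each round. Markov's inequality gives $\mathbb P(G,\ R_T^B\le\varepsilon\sqrt T)\le2C\varepsilon$ for large $T$.

**(b)** Include the algorithm's random choices for round $t$ in $\mathcal F_t$. For any design, $\|g\|_t^2\le(1+tB/\sigma^2)\|g\|_H^2$. So (1) gives $\operatorname{Var}_t(\partial_if(x))\ge c/(tB)$ for every $x$. By a union bound over the batch, the event
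$$\min_b(\partial_if(x_{t,b}))^2\le\varepsilon^2/(tB^3)$$
has probability at most $C\varepsilon$.

Give round $t$ the weight $1/t$. With probability at least $1-2C\varepsilon$, the rounds in which this event occurs carry at most half of the total weight. On $G$, (9) then gives $R_T^B\ge\varepsilon^2\log T/(2M^3B^3)$. Taking $\varepsilon$ small proves both parts. ∎
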